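# The Price of Building Up the Generalization Bias of Two Layer Convolutional Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Póczos and Singh showed that a trained linear convolution lets each training sample generalize to its spatial neighbors, and observed that this bias itself costs samples. We determine the cost up to constant factors, in the worst case over object locations. With filter size $k$ and $n$ samples, learning the filter adds an error of order $(\log k)/n$ on 1-D inputs and of order $k/n$ on sufficiently large 2-D images. The lower bounds hold for any loss, any number of channels and any scale of symmetric random initialization. Gradient descent on the ordinary hinge loss attains them as the initialization vanishes. For this learner, the best filter size gives sample complexity $\Theta(\log d/\epsilon)$ on $d$ pixels in a line, but $\Theta(d^{2/3}/\epsilon)$ on $d\times d$ images. Many orthogonally initialized filters reduce the latter to $O(\log^3 d/\epsilon)$, although the function class does not change.

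## 1 Introduction

Two networks that represent the same functions can generalize very differently under gradient descent. Wu, Póczos and Singh (2019) isolated this effect in a small example, comparing a linear classifier with the same classifier preceded by one linear filter of size $k$. Their analysis centers on the following task.

- **Binary classification (Task-Cls):** The input has one non-zero pixel, equal to $+1$ or $-1$, and the label is the value of that pixel.

A single layer can only memorize the positions it has seen. For uniform positions in 1-D, and a linear loss called the extreme hinge loss (X-hinge), Wu et al. bound the asymptotic error of the convolutional model by

$$\Pr(M_{\rm tr}^TM_{\rm tr}\text{ is not primitive})+\tfrac12\Pr(\text{no training position is at distance}<k\text{ from the test position}),$$

where $M_{\rm tr}$ is a matrix built from the training set. The second term is the error we would get if a good filter were given for free, and it yields their saving of about $2k-1$ times in samples. The first term pays for learning the filter.

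They control the first term by simulation. For other distributions it can equal $1$ at every sample size, for example when all positions are even. They also show that widely spaced samples give no advantage, and conclude that this bias, unlike a regularizer, has to be built up from data.

We ask how much data this takes. We allow an arbitrary distribution of positions, and we also treat the 2-D images of which the task is a simplification. Our contributions are as follows.

(i) We prove that the error added by learning the filter can be $\Omega((\log k)/n)$ in 1-D and $\Omega(k/n)$ in 2-D, for a class of learners that contains the usual gradient methods.

(ii) We prove matching upper bounds for every distribution, under the ordinary hinge loss with vanishing initialization.

(iii) We determine the best filter size in the worst case. Wu et al. list the choice of $k$ as an open direction.

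(iv) We show an exponential gap in sample complexity between one filter and many filters in 2-D.

The table gives the order of the worst-case number of samples needed for a small expected error $\epsilon$, in units of $1/\epsilon$. Proofs are in the appendix.

| Model | 1-D, $d$ pixels | 2-D, $d\times d$ pixels |
|---|---|---|
| Single layer | $d$ | $d^2$ |
| One filter of size $k$ | $d/k+\log k$ | $d^2/k^2+k$ |
| One filter, best $k$ | $\log d$ | $d^{2/3}$ |
| $k^2$ orthogonal filters, $k=d$ | | at most $\log^3 d$ |

## 2 Preliminaries

### 2.1 Learning Binary Classifiers

Write $\langle m\rangle=\{0,\dots,m-1\}$ and let $2\le k\le d$. The set of positions is $X=\langle d\rangle$ in 1-D and $X=\langle d\rangle^2$ in 2-D. The entries of the filter $w_1$, called *taps*, are indexed by $Q=\langle k\rangle$ or $\langle k\rangle^2$. The entries of the output layer $w_2$, called *units*, are indexed by $X$. With the zero padding of Wu et al., a sample at position $l$ has margin

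$$f_l=yf_w(x)=\sum_{j\in Q,\ i\in X,\ i+j=l}w_{1,j}\,w_{2,i},$$

whatever its label. With several channels, $w_{1,j}$ and $w_{2,i}$ are vectors and the product is an inner product.

The $n\ge1$ training positions and the test position $l$ are drawn independently from a distribution $\mu$ on $X$. Let $S$ be the set of training positions, and let $n_u$ count the draws of position $u$. The error of a learner is $\mathcal E=\mathbb E[\bar{\mathcal E}(f_l)]$, where $\bar{\mathcal E}(x)=\mathbb I\{x<0\}+\frac12\mathbb I\{x=0\}$.

We say that $l$ is *covered* by $S$ if $\|l-l'\|_\infty<k$ for some $l'\in S$. Define

$$\mathcal E_{\rm nb}=\tfrac12\Pr(l\text{ is not covered}),\qquad \Delta=\mathcal E-\mathcal E_{\rm nb}.$$

Freezing an all-ones filter and training $w_2$ from zero gives error exactly $\mathcal E_{\rm nb}$. So $\Delta$ is the price of learning the filter.

We study three learners. Each runs full-batch gradient descent with a fixed step size $\alpha>0$ from $w_2^0=0$.

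- **X-hinge learner.** It starts from $w_1^0=bg$ with $b>0$ and $g\sim\mathcal N(0,I)$, uses the loss $-f_l$, and returns the limit direction of the weights. This is the learner analyzed by Wu et al.
- **Hinge learner.** It has the same start, uses the loss $(1-f_l)_+$, and stops at zero training loss.
- **Wide learner.** It is the hinge learner with $|Q|$ channels, whose first layer starts at $b$ times a uniformly random orthogonal matrix.

A run of the last two that never stops returns zero weights. Statements about these two learners refer to the limit $b\to0$ with everything else fixed: upper bounds hold for the $\limsup$ and lower bounds for the $\liminf$.

### 2.2 A Graph Form for Two Layer ConvNets

Take the taps and the units as the two sides of a bipartite graph. An *$l$-edge* joins a tap $j$ to a unit $i$ with $i+j=l$. For each $l$, the $l$-edges form a matching. Let $G(S)$ consist of the $l$-edges for all $l\in S$, and let $\Pi(S)$ be the partition of the taps induced by its connected components.

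Two positions have edges at a common unit exactly when their distance is less than $k$. Hence $l$ is covered exactly when some $l$-edge ends at a unit that is not isolated in $G(S)$.

Let $A$ be the adjacency matrix of $G(S)$ with weight $n_l/n$ on each $l$-edge. Collecting all network weights in $z$, gradient descent is

$$z^{t+1}=(I+\alpha A_t)z^t. \tag{1}$$

For X-hinge, $A_t=A$. For the hinge loss, $A_t$ keeps only the $l$-edges with $f_l<1$.

## 3 Theoretical Analysis

### 3.1 A Lower Bound

A *sign pattern* assigns $\pm1$ to each vertex and acts by multiplying the weights at that vertex. It is *invisible* if it is constant on each component of $G(S)$. An invisible pattern changes no training margin.

**Definition 1.** A learner is *sign-symmetric* if, for every training set, the law of its output is invariant under invisible patterns. A position $l$ is *free* if some invisible pattern takes opposite values at the two ends of every $l$-edge.

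The gradient of any function of the training margins commutes with invisible patterns. So do the updates of SGD, momentum, weight decay and Adam. These methods are therefore sign-symmetric when started from independent symmetric weights and stopped according to time or training margins. The loss, the step sizes, the initialization scale and the number of channels are arbitrary. Our three learners are sign-symmetric for the same reason.

At a free position, the margin of a sign-symmetric learner has a symmetric law, so its error is exactly $1/2$. Uncovered positions are free, since we may flip all isolated units. Therefore

$$\Delta=\mathbb E\big[\bar{\mathcal E}(f_l)\,\mathbb I\{l\text{ covered}\}\big]\ \ge\ \tfrac12\Pr(l\text{ is covered and free}). \tag{2}$$

In particular $\Delta\ge0$.

**Theorem 2.** *For every $n$ there is a distribution $\mu$ on which every sign-symmetric learner has*

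$$\Delta\ge\frac1{32}\min\Big\{1,\frac{\log_2k}{n}\Big\}\ \text{ in 1-D},\qquad \Delta\ge\frac1{32}\min\Big\{1,\frac kn\Big\}\ \text{ in 2-D if } d\ge2k^2.$$

The 1-D distribution lives on the positions $0,1,3,7,15,\dots$, all inside one filter window. A frozen all-ones filter learns it perfectly from one sample. A trained filter only guesses at each unseen position, even after seeing all the others.

### 3.2 A Matching Upper Bound

We first describe the weights found under the hinge loss. Isolated units keep weight zero. For a component $C$ that contains a tap, let $\sigma_C$ be the top eigenvalue of $A$ on $C$ and let $p_C$ be its positive unit eigenvector. Put

$$\rho_C=1+\alpha\sigma_C,\qquad \gamma_C=\sum_{\text{taps }j\in C}p_{C,j}\,g_j.$$

The $\gamma_C$ are independent, non-degenerate, centered Gaussians.

**Lemma 3.** *Fix a training set, $\alpha>0$, and $g$ with all $\gamma_C\ne0$. For all small $b$:*

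*(a) The hinge learner stops, and every final weight in $C$ has the sign of $\gamma_C$.*

*(b) Suppose some component with the largest $\sigma_C$ contains an $l$-edge for every $l\in S$. Then there is $\tau=\tau(b)\to\infty$ such that, for every $C$, every final weight in $C$ has magnitude $\Theta(b\rho_C^\tau)$. The constants do not depend on $b$.*

By part (a), a covered position is classified correctly unless adding it to $S$ would merge classes of $\Pi(S)$. The graph need not be connected, so primitivity is not required. A partition of the taps can undergo $|Q|-1$ merges, but far fewer positions always suffice to produce it.

**Lemma 4.** *Every $T\subseteq X$ has a subset $T'$ with $\Pi(T')=\Pi(T)$, where $|T'|\le7\log_2k$ in 1-D and $|T'|\le18k$ in 2-D.*

In 1-D, two nearby positions impose a period on the filter, and the lemma follows from the theorem of Fine and Wilf on periodic words. A leave-one-out argument then gives the following.

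**Theorem 5.** *For every $\mu$, $n$, $d\ge k$ and $\alpha>0$, the hinge learner satisfies*

$$\Delta\le\frac{7\log_2k}{n+1}\ \text{ in 1-D},\qquad \Delta\le\frac{18k}{n+1}\ \text{ in 2-D}.$$

*The 1-D bound also holds for the X-hinge learner.*

Thus the primitivity term of Wu et al. can be replaced by $7\log_2k/(n+1)$ for all distributions at once. By Theorem 2, no such replacement can be smaller by more than a constant factor when $n\ge\log_2k$.

### 3.3 Comparing One Filter with Many

The 2-D example in Theorem 2 needs an image much larger than the filter. A single filter pays the same price on images of every size, and in this case more channels can help.

**Theorem 6.** *Consider 2-D distributions supported on $Q$, so that $\mathcal E=\Delta$. When $d=k$ these are all distributions.*

*(a) For every $n$ there is such a distribution on which the hinge learner, with any $0<\alpha<4$, has $\mathcal E\ge\frac1{64}\min\{1,k/n\}$.*

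*(b) On every such distribution the wide learner, with any $\alpha>0$, has $\mathcal E=O(\log^3k/n)$.*

With one filter, a single edge of random sign that touches the fastest growing component can outweigh all other edges of a test position. With orthogonal filters, edges between different components contribute exactly zero, so one edge inside a component is enough.

### 3.4 Interpreting the Results

**The choice of $k$.** Adding the two parts of the error gives its worst case.

**Corollary 7.** *For $0<\alpha<4$, the worst-case error of the hinge learner over $\mu$ is*

$$\Theta\Big(\min\Big\{1,\frac{d/k+\log k}{n}\Big\}\Big)\ \text{ in 1-D},\qquad \Theta\Big(\min\Big\{1,\frac{d^2/k^2+k}{n}\Big\}\Big)\ \text{ in 2-D}.$$

*The 1-D lower bound holds for every sign-symmetric learner.*

In 1-D, the saving over a single layer grows linearly in $k$ until $k\approx d/\log d$ and then stops growing. In 2-D, a filter can be too large. The best size has order $d^{2/3}$, and a full-size filter needs order $d^{1/3}$ times as many samples.

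**The role of padding.** The examples above use positions near the padded border. Call a distribution *interior* if all coordinates of its positions are at least $k-1$. Such positions never meet the padding. Of our lower bounds, only the 2-D bound for *all* sign-symmetric learners needs the border.

**Proposition 8.** *Let $d\ge2k^2$ and $n\ge k\ge k_0$, where $k_0$ is an absolute constant, and let $\alpha>0$.*

*(a) In 1-D, some interior distribution gives $\Delta=\Omega((\log k)/n)$ for every sign-symmetric learner.*

*(b) In 2-D, some interior distribution gives $\Delta=\Omega(k/n)$ for the hinge learner.*

*(c) In 2-D, the wide learner has $\Delta=O(\log^3k/n)$ on every interior distribution.*

## 4 Related Work

The closest work is Wu et al. (2019), from which we take the task, the model and the use of the Perron–Frobenius theorem. Their error bound for Task-Cls concerns X-hinge, uniform positions and 1-D inputs. To our knowledge, no distribution-free upper or lower bound on the price of the bias has been published.

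Gunasekar et al. (2018) and Yun et al. (2021) describe limit directions of linear convolutional networks, without sample complexities for this task. Jagadeesan et al. (2022) show that, for one input channel, the regularizer induced by the weight norm does not depend on the number of output channels. Theorem 6 shows that the sample complexity of gradient descent can nevertheless change exponentially. Mori and Weber (2026) find that an oversized kernel costs a logarithmic factor in a teacher–student model with online SGD. Their cost comes from the time spent near a saddle, whereas ours remains after training ends.

Lower bounds from symmetry go back to Ng (2004). Li et al. (2021) and Lahoti et al. (2024) use them against fully connected and locally connected networks. We apply the idea to the convolutional network itself, with a symmetry group that depends on the sample. The same sign ambiguity on graph components is familiar from rank-one matrix completion. That small initialization makes early training act as a power method is also known (Saxe et al., 2014; Stöger and Soltanolkotabi, 2021), and Lemma 3 uses this idea.

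Our upper bounds combine sample compression (Littlestone and Warmuth, 1986) with leave-one-out (Haussler et al., 1994). The periods of a word are known to have descriptions of logarithmic size (Guibas and Odlyzko, 1981; Rivals et al., 2023). Lemma 9 is a variant in which the generators must come from a given set.

## 5 Conclusion

On Task-Cls, building up the convolutional bias adds a worst-case error of order $(\log k)/n$ in 1-D and $k/n$ in 2-D. The 1-D simplification therefore hides a polynomial cost, an intermediate optimal filter size and a benefit of width.

Several questions remain. (i) Our hinge loss upper bounds take $b\to0$ and do not say how small $b$ must be. (ii) We do not know whether the exponent $3$ in Theorem 6 is optimal. (iii) Higher-dimensional inputs and the two control tasks of Wu et al. are not covered.

## Appendix

We use the following notation throughout. If two positions $l,l'$ have edges at a common unit $i$, the pair *links* the taps $l-i$ and $l'-i$. The partition $\Pi(T)$ is generated by the links of all pairs in $T$. If $o$ is the coordinatewise minimum of $l$ and $l'$, their links are

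$$(l-o)+x\ \leftrightarrow\ (l'-o)+x,\qquad 0\le x_c\le\min\{o_c,\ k-1-|l_c-l'_c|\}\ \text{ for each coordinate }c. \tag{3}$$

When $\max\{l_c,l'_c\}\ge k-1$, the minimum in (3) equals its second term. In 2-D, the *level* of a vertex is the sum of its coordinates.

### A Proof of Theorem 2

**1-D.** Let $m=\min\{n,\lfloor\log_2k\rfloor\}$ and $\lambda_r=2^r-1$ for $0\le r\le m$. For $r\ge1$, every $\lambda_r$-edge has an end with index at least $2^{r-1}>\lambda_{r-1}$. No edge of $\lambda_0,\dots,\lambda_{r-1}$ touches this end. The $\lambda_r$-edges form a matching, so adding them creates no cycle. By induction, $G(\{\lambda_0,\dots,\lambda_m\})$ is a forest.

On a forest we can prescribe the product of the signs along every edge. So whenever $S\subseteq\{\lambda_0,\dots,\lambda_m\}$, every $\lambda_r\notin S$ is free. It is also covered, because all these positions lie in $\langle k\rangle$.

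Give mass $1/(2n)$ to each of $\lambda_1,\dots,\lambda_m$ and the rest to $\lambda_0$. Each of the former is unseen with probability $(1-\frac1{2n})^n\ge\frac12$. By (2), $\Delta\ge m/(8n)$. The claim follows since $\lfloor\log_2k\rfloor\ge\frac12\log_2k$.

**2-D.** Let $m=\min\{n,k\}$, and for $s\in\langle m\rangle$ put

$$u_s=(0,\,2ks),\qquad v_s=(s,\,2ks+k-1).$$

Positions from different pairs share no unit. The pair $u_s,v_s$ shares only the unit with index $u_s$, and it links the taps $(0,0)$ and $(s,k-1)$.

Suppose $u_s\notin S$ and $v_s\in S$. Then the tap $(s,k-1)$ is linked to no other tap, and its component contains the unit $u_s$. The $u_s$-edge from tap $(0,0)$ to this unit therefore joins two different components, and we give them opposite signs. All other $u_s$-edges end at distinct isolated units, whose signs we may choose freely. So $u_s$ is covered and free.

Give mass $\frac1{2n}$ to each $u_s$ and $\frac1m-\frac1{2n}$ to each $v_s$. Then

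$$\Pr(u_s\notin S,\ v_s\in S)=\Big(1-\frac1{2n}\Big)^n-\Big(1-\frac1m\Big)^n\ge\frac12-\frac1e>\frac18. \tag{4}$$

By (2), $\Delta\ge m/(32n)$. ∎

### B Proof of Lemma 3

By the Perron–Frobenius theorem, $\sigma_C$ is a simple eigenvalue of $A$ on $C$, and all other eigenvalues $\lambda$ lie in $[-\sigma_C,\sigma_C)$. They satisfy $|1+\alpha\lambda|<\rho_C$. Hence the iterates $y^t=(I+\alpha A)^t(g,0)$ obey

$$y^t|_C=\rho_C^t\,(\gamma_Cp_C+o(1)). \tag{5}$$

Choose $t_0$ so that $y^t_v/(\rho_C^t\gamma_Cp_{C,v})\in[\frac12,2]$ for all $t\ge t_0$, all $C$ and all $v\in C$.

Let $\tau$ be the first time at which some training margin of $by^t$ is at least $1$. It is finite by (5), and it tends to infinity as $b\to0$. Take $b$ so small that $\tau\ge t_0$. Up to time $\tau$ we have $z^t=by^t$, so $z^\tau$ has the sign of $\gamma_C$ throughout $C$.

Since $0\le A_t\le A$, these signs persist. For $t\ge\tau$ we have, entrywise,

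$$|z^t|\le|z^{t+1}|\le(I+\alpha A)|z^t|. \tag{6}$$

So the training margins are positive and non-decreasing. If $l\in S$ has margin below $1$, each $l$-edge $\{j,i\}$ satisfies

$$z_j^{t+1}z_i^{t+1}\ge\big(|z^t_j|+\tfrac\alpha n|z^t_i|\big)\big(|z^t_i|+\tfrac\alpha n|z^t_j|\big)\ge\big(1+\tfrac{2\alpha}n\big)z^t_jz^t_i. \tag{7}$$

Thus every training margin reaches $1$, which proves (a).

Under the hypothesis of (b), every training margin at time $\tau$ is $\Theta(b^2\max_C\rho_C^{2\tau})$. One of them is at least $1$, so all are bounded below independently of $b$. By (7), training stops within $N$ further steps, with $N$ independent of $b$. By (6), the final magnitude at $v\in C$ lies between $\frac12b\rho_C^\tau|\gamma_C|p_{C,v}$ and $2b\rho_C^{\tau+N}|\gamma_C|p_{C,v}$. ∎

### C Proof of Lemma 4

A word has period $p$ if its letters at distance $p$ agree. Its length counts as a period. We use the theorem of Fine and Wilf (1965): *a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.*

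**Lemma 9.** *For $P\subseteq\{1,\dots,m-1\}$, consider the equivalence on $\langle m\rangle$ generated by $j\sim j+p$ for $p\in P$. At most $2\log_2m$ elements of $P$ suffice to generate it.*

*Proof.* Scan $P$ in increasing order, and keep an element if it changes the equivalence generated so far. Let $p_1<\dots<p_r$ be the kept elements, and put $p_0=0$ and $h_t=m-p_t$. Let $W_t$ be the word whose $j$-th letter is the class of $j$ under $p_1,\dots,p_t$. Let $U_t$ be its prefix of length $h_t$, and let $\pi_t$ be the least period of $U_t$.

Fix $t<r$. Let $U_t'$ be the prefix of $W_{t+1}$ of length $h_t$. It arises from $U_t$ by merging letters, so it has period $\pi_t$. Since $U_{t+1}$ is a prefix of $U_t'$, the number $\pi_{t+1}$ is at most every period of $U_t'$. In particular $\pi_{t+1}\le\pi_t$.

Put $q=h_t-h_{t+1}$. A word of length $m$ with period $p_t$ has period $p_{t+1}$ exactly when its prefix of length $h_t$ has period $q$. So $U_t'$ has period $q$ and $U_t$ does not. It follows that $\pi_t\nmid q$, and that

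$$\pi_{t+1}\le\min\{q,h_{t+1}\}\le h_t/2. \tag{8}$$

Now suppose $t+2\le r$. If $h_{t+1}\ge\pi_t$, then $h_t\ge q+\pi_t$, and Fine–Wilf applied to $U_t'$ gives $\pi_{t+1}\le\gcd(\pi_t,q)\le\pi_t/2$. Otherwise, (8) at the next step gives $\pi_{t+2}\le h_{t+1}/2<\pi_t/2$. In both cases $\pi_{t+2}\le\pi_t/2$.

Since $\pi_0=m$ and $\pi_1\le m/2$, we get $1\le\pi_r\le m2^{-r/2}$. ∎

Call a pair from $T$ *outer* if it has links and is not contained in $Q$. Then $\Pi(T)$ is generated by $\Pi(T\cap Q)$ together with the links of the outer pairs.

**1-D.** By (3), an outer pair at distance $p$ links $j$ to $j+p$ throughout $\langle k\rangle$. By Lemma 9, at most $2\log_2k$ outer pairs generate the links of all outer pairs.

If $T\cap Q$ is non-empty, let $L$ be its largest element. Every unit used by $T\cap Q$ has an $L$-edge, so the pairs $\{l,L\}$ generate $\Pi(T\cap Q)$. Such a pair links $j$ to $j+L-l$ throughout $\langle L+1\rangle$. By Lemma 9, at most $2\log_2k$ of these pairs suffice.

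In total we use at most $4\log_2k+2\log_2k+1\le7\log_2k$ positions.

**2-D.** A *layered relation* is given by a set $E$ of pairs from $\langle k\rangle$ and a set $J\subseteq\langle k\rangle$. It joins $(x,y)$ to $(x',y)$ for all $(x,x')\in E$ and $y\in J$. We need the following fact.

(∗) *A family of layered relations whose sets $J$ are nested is generated by at most $k-1$ of its members.*

To see this, scan the family from the largest $J$ down. Keep a member if its $E$ changes the equivalence on $\langle k\rangle$ generated by the sets $E$ kept so far. This happens at most $k-1$ times. A discarded member is implied at each $y\in J$, because the earlier sets $J$ contain its own.

*Outer pairs.* For each outer pair, choose a coordinate in which one of its positions is at least $k$. Order the pair so that its difference $t$ in this coordinate is non-negative, and let $s$ be its difference in the other coordinate. Split the pairs into four groups by the chosen coordinate and by whether $s\ge0$.

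Consider one group, and assume by symmetry that the chosen coordinate is the second. By (3), for some $a$ depending on the pair, the links are

$$(x,y)\leftrightarrow(x+s,y+t)\ \text{ if }s\ge0,\qquad (x+|s|,y)\leftrightarrow(x,y+t)\ \text{ if }s<0,$$

over $0\le x\le a$ and $0\le y\le k-1-t$.

For each value of $t$, keep a *base* pair with the largest $a$, and let $s^*$ be its value of $s$. Given the links of the base, the links of any other pair with the same $t$ are equivalent to

$$(x+|s|,y)\leftrightarrow(x+|s^*|,y),\qquad 0\le x\le a,\quad y\in J.$$

Here $J=\{t,\dots,k-1\}$ if $s\ge0$, and $J=\{0,\dots,k-1-t\}$ if $s<0$. Within the group these sets are nested. By (∗), the at most $k$ bases and at most $k-1$ further pairs generate all links of the group. The four groups use at most $8(2k-1)$ positions.

*Positions in $Q$.* For each second coordinate $t$, keep as a base the position $\beta=(a^*,t)\in T\cap Q$ with the largest first coordinate. Any other $l=(a,t)\in T\cap Q$ shares all its units with $\beta$. The links of $\{l,\beta\}$ are

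$$(x,y)\leftrightarrow(x+a^*-a,y),\qquad 0\le x\le a,\quad 0\le y\le t.$$

By (∗), a set $T_0$ consisting of the bases and at most $k-1$ further positions generates all these links. For any $l$-edge $\{l-i,i\}$, the tap $l-i$ is then connected in $G(T_0)$ to the tap $\beta-i$, which is adjacent to the unit $i$. Hence $\Pi(T_0)=\Pi(T\cap Q)$.

In total we use at most $9(2k-1)\le18k$ positions. ∎

### D Proof of Theorem 5

Suppose $l$ is covered and $\Pi(S\cup\{l\})=\Pi(S)$. We show that $f_l>0$ almost surely.

Take an $l$-edge $\{j,i\}$ whose unit $i$ has a neighbor $j'$ in $G(S)$. The taps $j,j'$ are in the same class of $\Pi(S\cup\{l\})$, hence of $\Pi(S)$. So $j$ and $i$ lie in one component of $G(S)$. At least one such edge exists because $l$ is covered. All other $l$-edges end at isolated units and contribute zero. For the hinge learner, Lemma 3(a) now gives $f_l>0$ for all small $b$.

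For X-hinge, (5) shows that the output is a positive multiple of $\sum\gamma_Cp_C$, summed over the components with the largest $\sigma_C$. So no $l$-edge contributes negatively. In 1-D we find a positive contribution in two steps.

First, the component $C_0$ of tap $0$ has the largest eigenvalue. Indeed, let $C$ have smallest tap $j_0$. Shift its taps by $-j_0$ and its units by $+j_0$. This preserves $i+j$ on every edge and embeds $C$ as a weighted subgraph of $C_0$. Hence $\sigma_C\le\sigma_{C_0}$.

Second, some $l$-edge has both ends in $C_0$. Let $l'\in S$ cover $l$, and put $i=\min\{l,l'\}$. The taps $l-i$ and $l'-i$ and the unit $i$ lie in one component of $G(S)$, and one of these taps is $0$. So $f_l>0$.

By (2), using the reverse Fatou lemma for the hinge learner,

$$\Delta\le\Pr\big(\Pi(S\cup\{l\})\ne\Pi(S)\big).$$

Let $T$ be the set of all $n+1$ drawn positions, and take $T'$ from Lemma 4. Deleting one draw can change $\Pi$ only if that draw is the sole occurrence of an element of $T'$. At most $|T'|$ draws have this property. The draws are exchangeable, so the probability is at most the bound of Lemma 4 divided by $n+1$. ∎

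### E Proof of Theorem 6

**Part (a).** Let $m=\min\{k,n\}$. Give mass $1/(16n)$ to each of $m$ positions of $Q$ with level $k-1$, and the rest to the origin.

Fix one of these $m$ positions, $l$. It is seen with probability at most $1/16$. By Markov's inequality, more than $n/4$ draws miss the origin with probability at most $1/4$. So with probability at least $1/2$, the position $l$ is unseen and the origin is drawn at least $3n/4$ times. Fix such a training set.

The origin has a single edge, from tap $0$ to unit $0$. Let $H$ be its component, so $\sigma_H\ge3/4$. On every other component, $A$ is a sum of matchings of total weight at most $1/4$, so $\sigma_C\le1/4$. Tap $0$ has an edge for every training position, so Lemma 3(b) applies.

Every edge other than that of the origin joins two levels that sum to $k-1$. Hence $H$ contains only vertices of level $0$ or $k-1$. The tap $l$ and the unit $l$ are isolated, because $l$ is unseen. The $l$-edges therefore contribute as follows.

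- The edge from tap $0$ to unit $l$ contributes zero.
- The edge from tap $l$ to unit $0$ has the sign of $g_l\gamma_H$ and magnitude $\Theta(b^2\rho_H^\tau)$.
- Every other edge has both ends outside $H$ and contributes $O(b^2(1+\alpha/4)^{2\tau})$.

For $\alpha<4$ we have $\rho_H\ge1+3\alpha/4>(1+\alpha/4)^2$. So for small $b$ the margin has the sign of $g_l\gamma_H$, which is negative with probability $1/2$. By Fatou's lemma,

$$\mathcal E\ge\frac m{16n}\cdot\frac12\cdot\frac12=\frac m{64n}.$$

**Part (b).** Say that $l$ is *reached* by $S$ if some $l$-edge has both ends in one component of $G(S)$. We first show that the wide learner is correct at every reached position.

Let $Z$ be the weight matrix, with one row per vertex and one column per channel. Multiplying $Z$ on the right by an orthogonal matrix preserves all margins and commutes with (1). So we may assume that the first layer starts at $bI$, with the channels indexed by taps. Then all entries of $Z$ are non-negative and non-decreasing in time.

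For small $b$, the first $|Q|+|X|$ steps have $A_t=A$. After these steps, $Z_{v,j}>0$ whenever $v$ is in the component of tap $j$. So all reached positions, including the training positions, have positive margin from then on. Inequality (7) holds in each channel, so training stops.

By the leave-one-out argument of Appendix D, it remains to bound, for $T\subseteq Q$, the number of $l\in T$ that are not reached by $T\setminus\{l\}$. These positions form a set to which the next lemma applies.

**Lemma 10.** *Let $L\subseteq\langle k\rangle^2$. If no $l\in L$ is reached by $L\setminus\{l\}$, then $|L|=O(\log^3k)$.*

*Proof.* We use the Steinitz lemma (Grinberg and Sevast'yanov, 1980): *for any norm on $\mathbb R^2$, vectors of norm at most $1$ that sum to zero can be ordered so that all partial sums have norm at most $2$.*

Split $L$ into $O(\log^2k)$ cells of the form $R_c\le l_c+1<\frac65R_c$ for $c=1,2$, where $R_1,R_2$ are powers of $6/5$. Suppose a cell has $m$ points and $2^m>(m+1)(mk)^2$. Then two different subsets of the cell have the same size and the same sum. Removing their intersection leaves distinct points $u_1,\dots,u_r,v_1,\dots,v_r$, with $r\ge1$ and $\sum_t(u_t-v_t)=0$.

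Apply the Steinitz lemma to the vectors $u_t-v_t$ with the norm $\max_c5|x_c|/R_c$. After reordering, the partial sums $x^0=0,x^1,\dots,x^r=0$ satisfy $|x^t_c|\le h_c:=\lfloor2R_c/5\rfloor$.

Put $j^t=h+x^t$. Since $2h_c<R_c$, we have $0\le j^t\le l$ coordinatewise for every $l$ in the cell. So $j^t$ is a tap, and $i^t=v_t-j^{t-1}=u_t-j^t$ is a unit. The closed walk

$$j^0,\ i^1,\ j^1,\ \dots,\ i^r,\ j^r=j^0$$

uses exactly one edge of each of $v_1,u_1,\dots,v_r,u_r$. Deleting its first edge shows that $v_1$ is reached by $L\setminus\{v_1\}$, a contradiction. Hence every cell has $O(\log k)$ points. ∎

This completes the proof of Theorem 6. ∎

### F Proof of Corollary 7

Split $X$ into $B$ blocks of side at most $k$, where $B=\lceil d/k\rceil$ in 1-D and $B=\lceil d/k\rceil^2$ in 2-D. An uncovered test draw is the only one of the $n+1$ draws in its block. So $\mathcal E_{\rm nb}\le B/(2(n+1))$, and Theorem 5 gives the upper bounds.

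The $B$ positions whose coordinates are multiples of $k$ do not cover one another. Give mass $1/(2n)$ to $\min\{B-1,n\}$ of them and the rest to one more. Then $\mathcal E\ge\mathcal E_{\rm nb}\ge\min\{B-1,n\}/(8n)$. The larger of this bound and Theorem 2 in 1-D, or Theorem 6(a) in 2-D, has the claimed order. ∎

### G Proof of Proposition 8

An interior position has an edge at every tap. An interior pair with difference $s$ links $j$ to $j+s$ whenever both are in $Q$.

In (a) and (b) we use at most $k$ pairs $u_r$ and $v_r=u_r+s_r$, with $u_r=k+2kr$ in 1-D and $u_r=(k,k+2kr)$ in 2-D. They fit in $X$, and different pairs share no unit.

**Part (a).** Let $m=\lfloor\log_2k\rfloor$ and $s_r=k-1-\lambda_r$ for $r\in\langle m\rangle$, with $\lambda_r=2^r-1$. Pair $r$ links tap $j$ to tap $k-1-i$ whenever $i,j\ge0$ and $i+j=\lambda_r$. Since $2\lambda_{m-1}<k-1$, the two kinds of taps are distinct. So all the links together form a copy of a forest from Appendix A.

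Suppose $u_r\notin S$ and $v_r\in S$. Choose signs on the taps that differ across the links of pair $r$ and agree across all other links. Give each non-isolated unit the common sign of its neighbors. Give each isolated unit on a $u_r$-edge the sign opposite to that edge's tap. This pattern shows that $u_r$ is free, and it is covered by $v_r$. With the masses used in (4), we get $\Delta\ge m/(32n)$.

**Part (b).** Let $s_0=(k-1,k-1)$, and let $s_r=(r,k-r)$ for $1\le r<k$. Call the pairs with $r\ge1$ *light*. Give mass $1/(100n)$ to each light position, and split the rest equally between $u_0$ and $v_0$. Put

$$N=\sum_ln_l^2,\qquad c_0=n_{u_0}n_{v_0},\qquad c=\sum_{r\ge1}n_{u_r}n_{v_r}\le N.$$

Fix $r\ge1$. With probability at least $0.009$, the position $v_r$ is drawn exactly once and $u_r$ is never drawn. Given this, the expected number of other light draws is at most $n/49$. So for large $k_0$, with conditional probability at least $1/2$, there are at most $n/5$ such draws and $n_{u_0},n_{v_0}\ge n/4$. Then $c_0\ge n^2/16>3n^2/100\ge3c$. Fix such a training set.

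On the taps, $n^2A^2$ equals $NI$ plus, for each pair $u,v$, the adjacency matrix of its links multiplied by $n_un_v$. The links of each pair form a matching. Let $H$ be the component of the taps $0$ and $s_0$. Then:

- $n^2\sigma_H^2\ge N+c_0$;
- $n^2\sigma_C^2\le N+c$ for every $C\ne H$;
- a component with a single tap has eigenvalue $\sigma_*=\sqrt N/n$.

In particular Lemma 3(b) applies. Since $N(N+c_0)>(N+c)^2$, we have $\sigma_H\sigma_*>\sigma_C^2$. By the AM–GM inequality,

$$\rho_H(1+\alpha\sigma_*)>\rho_C^2\qquad\text{for all }C\ne H. \tag{9}$$

Light links change the level by $k$, so the taps of $H$ have levels in $\{0,k-2,k,2k-2\}$. Only pair $r$ can link the taps $s_r$ and $s_0-s_r$ to other taps. As $u_r$ is unseen, each of them is the only tap of its component. Call these components $C_1$ and $C_2$.

Each non-zero term of $f_{u_r}$ corresponds to a link $j\leftrightarrow j+s_r$. It is the weight of tap $j$ times the weight of a unit in the component of $j+s_r$. The link with $j=0$ involves $H$ and $C_1$. The link with $j=s_0-s_r$ involves $C_2$ and $H$. In every other link, $j$ has level strictly between $0$ and $k-2$, so both ends are outside $H$.

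By Lemma 3(b) and (9), each of the first two terms dominates the rest as $b\to0$. Both are negative with probability $1/4$, because $\gamma_H,\gamma_{C_1},\gamma_{C_2}$ have independent uniform signs. Summing over $r$ and using Fatou's lemma,

$$\Delta\ge\frac{k-1}{100n}\cdot0.009\cdot\frac12\cdot\frac14.$$

**Part (c).** As in Appendix E, it suffices to bound, for an interior set $T$, the size of

$$U=\{l\in T:\ l\text{ is covered but not reached by }T\setminus\{l\}\}.$$

For each $l\in U$ choose $\phi(l)\in T\setminus\{l\}$ that covers it. In the graph with edges $\{l,\phi(l)\}$, no subgraph has more edges than vertices, so the graph is 3-colorable. Hence some $U'\subseteq U$ with $|U'|\ge|U|/3$ has $\phi(l)\notin U'$ for all $l\in U'$.

Discard at most half of $U'$, and reflect one coordinate of the taps if needed. We may then assume that each pair $\{l,\phi(l)\}$ links $j$ to $j+s(l)$, where $s(l)\ge0$ coordinatewise. Put $\lambda(l)=(k-1,k-1)-s(l)\in Q$. The map that fixes each tap and sends unit $i\in Q$ to tap $(k-1,k-1)-i$ carries the $\lambda(l)$-edges onto the links of $\{l,\phi(l)\}$.

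Suppose $\lambda(l)$ were reached by $\{\lambda(l'):l'\in U'\setminus\{l\}\}$. Then the two ends of some link of $\{l,\phi(l)\}$ would be connected by links of pairs that do not contain $l$. So $l$ would be reached by $T\setminus\{l\}$, a contradiction.

The $\lambda(l)$ are therefore distinct and satisfy the hypothesis of Lemma 10. Hence $|U|=O(\log^3k)$. ∎
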